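# Sharp Limits on Repeated Reversals of the Direction of Selection in Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nareklishvili (2022) bounds treatment effects in the subgroups of a tree by letting the sign of the observed mean difference set the direction of selection. This paper determines how unstable that direction can be as the tree grows. Suppose that the outcome lies in $[0,1]$, the propensity score lies in $[\epsilon,1-\epsilon]$, and each child holds a share at least $\alpha$ of its parent. For fixed $\alpha$ and $\epsilon$, the largest margin with which the sign can reverse at every split of a tree of depth $n$ is

$$(1+o(1))\,\frac{1-\alpha}{\alpha n^2}\,\log\frac{1-\epsilon}{\epsilon}.$$

For margins of order $o(1/n)$ that exceed this threshold by a fixed factor, we find the exact exponent of the smallest population share that escapes the alternation. In an example with dependent covariates, the coverage of depth-limited median forests alternates between zero and one. With two or more independent uniform covariates, reversal in all median trees forces the overall mean difference to be $O(4^{-n})$, and the base 4 is sharp.

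**Keywords:** Partial identification, Random forests, Simpson's paradox.

**JEL classification:** C14, C31

## 1. Introduction

People who take up a treatment usually differ from those who do not, and the direction of the difference can vary across subgroups. The monotone treatment selection assumption of Manski and Pepper (2000) turns a known direction into bounds on the treatment effect. Nareklishvili (2022) proposes to read the direction from the data. Selection is taken to be positive in a subgroup if its treated members have the higher mean outcome, and a random forest supplies the subgroups. Errors in this sign are assumed to be negligible (Remark 1 of that paper).

The aim of this paper is to find how much stability the rule obtains from three of the conditions under which it is studied: a bounded outcome, regular splits and overlap. The obstacle is Simpson's paradox. Every child of a node can have the sign opposite to its parent, and the bounds then jump to the other side of the worst-case interval. Dai and Wang (2025) show that this can happen at any number of consecutive levels. We ask how large the reversing differences can be, and how much of the population they can affect.

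The first contribution is a sharp answer. Say that an individual *escapes* if the mean differences along their path through a tree of depth $n$ fail to alternate in sign with absolute value at least $\delta$. Fix the regularity constant $\alpha$ and the overlap constant $\epsilon$, and put $L=\log\{(1-\epsilon)/\epsilon\}$. There are three regimes as $n\to\infty$.

- Up to $\delta\sim(1-\alpha)L/(\alpha n^2)$, and no further, it is possible that nobody escapes.
- Above this threshold and for $\delta=o(1/n)$, the smallest escaping share has an explicit exponent. When $n^{-2}\ll\delta\ll n^{-1}$, the share is $\exp\{-(1+o(1))L/(4n\delta)\}$.
- When $n\delta\to\infty$, the escaping share tends to one.

The lower bounds on the escaping share hold for all regular trees, whatever the number of covariates, the shape of the cells or the number of children. The matching examples use one covariate, binary splits and a binary outcome.

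The second contribution concerns forests of median trees. For each large odd $n$, we construct a model in which the sign rule is correct at every covariate value and the treatment effect is constant. Up to depth $n$, the large-sample forest bounds contain the effect for everyone at odd depths and for nobody at even depths, however the splitting coordinates are chosen. The covariates in this example are strongly dependent. For independent uniform covariates, we show that reversal in all trees requires an exponentially small overall difference.

## 2. Related Literature Review

### 2.1. Partial Identification and Random Forests

The bounds come from Manski (1990) and Manski and Pepper (2000). Lafférs (2013) points out that conditional and unconditional monotone selection are different assumptions. Our regularity condition is the population version of the one in Wager and Athey (2018), which Nareklishvili (2022) adopts. Ihlo and Behr (2026) study confounding of mean differences within causal trees, and Teng and Lin (2026) use trees to explain instances of Simpson's paradox.

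### 2.2. Simpson's Paradox

Good and Mittal (1987) describe the geometry of a single reversal. Ding and VanderWeele (2014) give Cornfield conditions, which state how strong a confounder must be to remove a risk difference. Pearl (2014) presents a causal model in which the association reverses with each added covariate.

The closest work is Dai and Wang (2025), who construct $n$ successive reversals in every subgroup. They prove existence and impose no quantitative condition on margins, overlap or cell sizes. The margin of their construction decays geometrically along one branch. To our knowledge, neither the optimal margin under regularity and overlap nor the optimal population share has been determined before.

Our proofs borrow several standard ideas. Keeping a martingale inside a convex set for as long as possible is the subject of Kohn and Serfaty (2006) and Larsson and Ruf (2024). They constrain the length of a step, whereas we constrain its covariance, with alternating sign. We also use Chernoff's bound, change of measure, the extremality of two-point laws as in Bennett (1962), and Riesz products truncated to a hyperbolic cross.

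## 3. Illustrative Example

Table I divides 400 individuals into two equal groups and then into four. Every split reverses the sign of the difference in both children. The last column shows the resulting bounds, which are defined in Section 4.

**Table I.** Two successive reversals. The second and third columns give successes over group sizes.

| Node | Treated | Control | Difference | Bounds |
|---|---|---|---|---|
| All | 108/200 | 92/200 | +0.08 | [−0.46, 0.08] |
| A | 94/140 | 46/60 | −0.10 | [−0.10, 0.54] |
| B | 14/60 | 46/140 | −0.10 | [−0.10, 0.54] |
| A1 | 47/90 | 3/10 | +0.22 | [−0.46, 0.22] |
| A2 | 47/50 | 43/50 | +0.08 | [−0.46, 0.08] |
| B1 | 7/50 | 3/50 | +0.08 | [−0.46, 0.08] |
| B2 | 7/10 | 43/90 | +0.22 | [−0.46, 0.22] |

After two levels, the treated shares and the mean outcomes already range from 0.1 to 0.9. Reversals use up the room left by overlap and by the bounded outcome. We determine how slowly this room can be spent.

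## 4. Problem Formulation and the Setup

### 4.1. Treatment Effect Bounds

Let $X$ be the covariates, $D\in\{0,1\}$ the treatment and $Y=Y(D)$ the outcome. The target is $\theta(x)=\mathbb E(Y(1)-Y(0)\mid X=x)$.

A tree of depth $n$ is a sequence of nested finite measurable partitions of the covariate space, indexed by $t=0,\dots,n$. The root is the whole space, and each node of depth below $n$ has at least two children. Let $v_t$ be the node of depth $t$ that contains $X$. For a node $v$, define

$$e_v=P(D=1\mid X\in v),\qquad m_v=\mathbb E(Y\mid X\in v),\qquad V_v=e_v(1-e_v),$$

$$\mu_{dv}=\mathbb E(Y\mid D=d,X\in v),\qquad \Delta_v=\mu_{1v}-\mu_{0v}.$$

Fix $\alpha\in(0,1/2]$ and $\epsilon\in(0,1/2)$.

**Assumption 4.1 (Bounded Outcome).** *$0\le Y(0),Y(1)\le1$.*

**Assumption 4.2 (Regular Splits).** *$P(X\in w\mid X\in v)\ge\alpha$ for every child $w$ of every node $v$.*

**Assumption 4.3 (Overlap).** *$\epsilon\le P(D=1\mid X)\le1-\epsilon$.*

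Put $U_v=e_v\mu_{1v}+(1-e_v)(1-\mu_{0v})$, so that $[U_v-1,U_v]$ is the worst-case interval. Applied to the node $v$, the sign rule and Proposition 4.1 of Nareklishvili (2022) give

$$I_v=\begin{cases}[U_v-1,\ \Delta_v],&\Delta_v\ge0,\\ [\Delta_v,\ U_v],&\Delta_v<0.\end{cases}\tag{4.1}$$

### 4.2. Repeated Reversals

Replacing $Y$ by $1-Y$ changes all signs, so it suffices to study alternation that starts with a positive sign. Given a margin $\delta>0$, call a node of depth $t$ *alternating* if $(-1)^t\Delta_v\ge\delta$. The *escape share* is the probability that at least one of $v_0,\dots,v_n$ is not alternating.

Let $\gamma_n(\delta)$ be the infimum of the escape share over all models and trees that satisfy Assumptions 4.1–4.3. This is the best guarantee against perpetual reversal that the assumptions provide. Define

$$\delta_n^*=\sup\{\delta:\gamma_n(\delta)=0\}.$$

Every leaf has probability at least $\alpha^n$. An escape share below $\alpha^n$ is therefore zero, and then every node is alternating.

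## 5. Methodology

Fix a node $v$ and draw a child $w$ with its conditional probability. The increments $a=e_w-e_v$ and $b=m_w-m_v$ have mean zero.

**Lemma 5.1.** *If a node $v$ of depth $t$ and all its children are alternating, then*

$$(-1)^t\,\mathbb E(ab)\ \ge\ \delta\,(V_v+\mathbb EV_w)=\delta\,(2V_v-\mathbb Ea^2).$$

*Proof.* Since $\operatorname{Cov}(D,Y\mid X\in v)=V_v\Delta_v$, the laws of total covariance and total variance give

$$V_v\Delta_v=\mathbb E(V_w\Delta_w)+\mathbb E(ab),\qquad V_v=\mathbb EV_w+\mathbb Ea^2.\tag{5.1}$$

Multiply the first identity by $(-1)^t$ and use the second. ■

Thus $(e_{v_t},m_{v_t})$ is a martingale in a rectangle, and its steps must be alternately positively and negatively correlated. For any given corner, one type of step forces some child toward that corner. The other type can be taken sideways. The next two propositions measure this effect from both directions.

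We use the notation

$$r=\frac{\alpha}{1-\alpha},\qquad L=\log\frac{1-\epsilon}{\epsilon},\qquad \tau=\sqrt{\frac{L}{n^2\delta}}.$$

Let $\xi$ equal $r^{1/2}$ with probability $1-\alpha$ and $-r^{-1/2}$ with probability $\alpha$. It has mean zero and variance one. Define

$$\Lambda(\lambda)=\log\mathbb E\exp(\lambda\xi),\qquad K(u)=\mathbb E\big[(1+u\xi)\log(1+u\xi)\big]\quad(0\le u<\sqrt r).$$

Because $\xi$ takes two values, $1+u\xi$ is the density of its exponential tilt with mean $u$. Hence $K(u)=\max_{\lambda\ge0}\{\lambda u-\Lambda(\lambda)\}$. Also, $K(u)\sim u^2/2$ as $u\to0$.

**Proposition 5.1.** *Let $n\ge2$, $\delta L<1$, $0<u\le\sqrt r$ and $1<k\le2$. Put*

$$J=\lfloor n/2\rfloor,\qquad h=4\sqrt{\frac{\delta(1-\delta L)}{L(1+2\delta L)}}.$$

*Then*

$$\gamma_n(\delta)\ \ge\ \alpha^2\Big(1-\frac{2}{uhJ}\Big)_+^{k/(k-1)}\,\big[\mathbb E(1+u\xi)^k\big]^{-J/(k-1)}.$$

*Proof.* See Appendix 8.1. ■

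**Proposition 5.2.** *Fix $\kappa\in(0,1/2)$. Let $n\to\infty$, and let $\delta=\delta_n>0$ and a bounded sequence $\lambda=\lambda_n>0$ satisfy $n\lambda\tau\to\infty$. For large $n$, there are a model and a tree satisfying Assumptions 4.1–4.3 whose escape share is at most*

$$5\exp\Big\{-\frac n2\big[(1-2\kappa)\lambda\tau-\Lambda(\lambda)+o(\lambda^2)\big]\Big\}.$$

*In this model $X$ is uniform on $[0,1]$, $Y$ is binary, and each split divides an interval in proportions $\alpha$ and $1-\alpha$. Every node has $|\Delta_v|=\delta$, $\epsilon<e_v<1-\epsilon$ and $0<\mu_{dv}<1$.*

*Proof.* See Appendix 8.2. ■

## 6. Large Depth Properties

### 6.1. Trees

**Theorem 6.1.** *Fix $\alpha\in(0,1/2]$ and $\epsilon\in(0,1/2)$.*

*(i) As $n\to\infty$,*

$$n^2\delta_n^*\to\frac{1-\alpha}{\alpha}\,\log\frac{1-\epsilon}{\epsilon}.$$

*(ii) If $n\to\infty$, $n\delta\to0$ and $\liminf n^2\delta>L/r$, then*

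$$\log\frac1{\gamma_n(\delta)}\sim\frac n2\,K(\tau).$$

*If also $n^2\delta\to\infty$, the right side is asymptotic to $L/(4n\delta)$.*

*(iii) There are $c,C,\delta_0>0$, depending only on $\alpha$ and $\epsilon$, such that for all $n\ge1$ and $\delta\le\delta_0$,*

$$\exp(-Cn\delta)\le1-\gamma_n(\delta)\le2\exp(-cn\delta).$$

*The upper bound holds for all $\delta\le1$.*

*Proof.* See Appendix 8.3. ■

The limit in (i) diverges as $\alpha\to0$ or $\epsilon\to0$. A bound of order $n^{-2}$ therefore needs both regularity and overlap. In the range $n^{-2}\ll\delta\ll n^{-1}$, the exponent does not involve $\alpha$, so more balanced splits give no first-order gain.

**Remark 1.** *Suppose that signs are inspected only at every $j$-th level, with $j$ fixed, and let $n$ count the inspected levels below the root. Then Theorem 6.1 holds with $\alpha^j$ in place of $\alpha$. Indeed, the inspected levels form an $\alpha^j$-regular tree. Conversely, a split with shares $\alpha^j$ and $1-\alpha^j$ is reproduced by $j$ levels of splits with shares $\alpha$ and $1-\alpha$. The smallest descendant plays the smaller child, and all other descendants copy the larger one. The median splits used for (iii) can be padded with splits that copy their parent.*

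### 6.2. Forests

An *honest median tree* cuts each node at the training-sample median of one coordinate. Any rule may choose the coordinate, including a randomized rule or one based on the bounds. The tree estimates (4.1) in each node from a separate estimation sample. The forest of depth $t$ averages the endpoints over a fixed number of trees, each using randomly drawn subsamples.

**Theorem 6.2.** *Fix $p\ge1$, $\epsilon\in(0,1/2)$ and $\rho\in(0,1)$. For every sufficiently large odd $n$, there is a model with binary potential outcomes and the following properties.*

*(i) $X$ has a density on $[0,1]^p$ bounded away from zero and infinity. The propensity score lies in $(\epsilon,1-\epsilon)$. The propensity score and the conditional outcome moments are Lipschitz, and the conditional outcome variance is bounded away from zero.*

*(ii) At every $x$, the observed mean difference is negative, selection is negative for both potential outcomes, and $\theta(x)=\epsilon/2$.*

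*(iii) Let the training and estimation samples of the trees in an honest median forest grow. With probability tending to one, every node of depth $t\le n$ in every tree has $(-1)^t\widehat\Delta_v\ge\rho L/n^2$. On the same event, for all $x$ and all $t\le n$, the bounds of the forest of depth $t$ contain $\theta(x)$ if and only if $t$ is odd. The bounds with a fixed negative direction contain $\theta(x)$ at all these depths.*

*Proof.* See Appendix 8.4. ■

By Theorem 6.1(i) with $\alpha=1/2$, no population median tree can alternate everywhere with margin $\rho L/n^2$ for $\rho>1$ and large $n$.

**Remark 2.** *Parts (i) and (ii) give the distributional and identifying assumptions of Nareklishvili (2022), with density and Lipschitz constants that depend on $n$. The theorem concerns trees of limited depth, as in the simulations of that paper. It makes no claim about a fixed model with leaves shrinking to points. The failure at even depths also affects the quantile version of the bounds, whose upper endpoint under positive selection is again $\widehat\Delta_v$.*

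Independence changes the answer. Let $X$ be uniform on $[0,1]^p$. The nodes of depth $t$ in population median trees are then the products of dyadic intervals with volume $2^{-t}$. Consider the models satisfying Assumptions 4.1 and 4.3 in which every such box with $t\le n$ has $(-1)^t\Delta_v>0$. Let $R_{n,p}$ be the supremum of the difference at the root over these models.

**Theorem 6.3.** *For $p\ge2$ and $n\ge1$,*

$$\frac{(1-2\epsilon)^2}{16(n+1)^{2p}}\,4^{-n}\ \le\ R_{n,p}\ \le\ \frac{4^{-n}}{\epsilon(1-\epsilon)}.$$

*Proof.* See Appendix 8.5. ■

## 7. Conclusion and Future Directions

This paper finds the limit of what bounded outcomes, regular splits and overlap can guarantee against repeated reversals of a data-determined direction of selection. The direction can reverse at every level for the whole population with a margin of order $n^{-2}$, and for almost all of it with any margin $o(1/n)$. Both ranges are sharp. Averaging median trees does not remove the problem when the covariates are strongly dependent.

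Three questions remain open: the best constants in Theorem 6.1(iii), the polynomial factor in Theorem 6.3, and the extremal margin when a specified greedy criterion chooses the cut points as well as the coordinates.

## 8. Appendix

### 8.1. Proposition 5.1

*Proof.* We reweight the population so that a bounded convex function drifts upward for as long as the reversals continue.

**Step 1: the convex function.** Let $\phi(y)=\log\frac{1+2y}{1-2y}$ for $0\le y<1/2$, and $\phi(y)=4y$ for $y<0$. This function is convex and continuously differentiable, with $\phi'\ge4$. For $\sigma\in\{-1,1\}^2$, define

$$F_\sigma(v)=\frac{\phi\big(\sigma_1(e_v-\frac12)\big)}{L}+\sigma_2(2m_v-1),\qquad \Phi(v)=\max_\sigma F_\sigma(v).$$

These functions are convex in $(e_v,m_v)$. Assumptions 4.1 and 4.3 give $0\le\Phi\le2$. Write $M=\mathbb E(1+u\xi)^k\ge1$.

**Step 2: one split.** Suppose that a node $v$ of depth $t$ and its children are alternating, and that $\sigma_1\sigma_2=(-1)^t$. We claim that there is a weight $Z\ge0$ on the children $w$ such that

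$$\mathbb EZ=1,\qquad \mathbb EZ^k\le M,\qquad \mathbb E[Z\Phi(w)]\ge F_\sigma(v)+uh.\tag{8.1}$$

If $\Phi(v)\ge F_\sigma(v)+h$, take $Z=1$ and use Jensen's inequality and $u\le1$.

Otherwise put $y=\sigma_1(e_v-\frac12)$ and $g=\phi'(y)$. If $y\ge0$, then $gV_v=1$. If $y<0$, then

$$8|y|/L\le\Phi(v)-F_\sigma(v)<h\le4\sqrt{\delta/L},$$

so $gV_v=1-4y^2\ge1-\delta L$. In both cases, $gV_v\ge1-\delta L$.

Let $G=\sigma_1ga/L+2\sigma_2b$. Then $\mathbb EG=0$, and convexity gives $F_\sigma(w)\ge F_\sigma(v)+G$. The cross term in $\mathbb EG^2$ is nonnegative by Lemma 5.1, so

$$\mathbb EG^2\ge g^2\,\mathbb Ea^2/L^2\ge4g\,\mathbb Ea^2/L^2.$$

The inequality $(x+x')^2\ge4xx'$ and Lemma 5.1 now give

$$\mathbb EG^2\ge\frac{8g\delta}{L}\,(2V_v-\mathbb Ea^2)\ge\frac{16\delta(1-\delta L)}{L}-2\delta L\,\mathbb EG^2.$$

Hence $\mathbb EG^2\ge h^2$.

Put $\zeta=G/(\mathbb EG^2)^{1/2}$ and $Z=1+u\zeta$. Each value of $\zeta$ has probability at least $\alpha$. If $-x<0$ is such a value, Cantelli's inequality gives $\alpha\le1/(1+x^2)$. Thus $\zeta\ge-r^{-1/2}$ and $Z\ge0$. Moreover, $\mathbb EZ=1$ and

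$$\mathbb E[Z\Phi(w)]\ge F_\sigma(v)+\mathbb E(ZG)\ge F_\sigma(v)+uh.$$

To bound $\mathbb EZ^k$, let $f(x)=(1+ux)^k$. Let $q$ be the quadratic that agrees with $f$ at $-r^{-1/2}$ and is tangent to $f$ at $r^{1/2}$. We have $f'''\le0$ on $(-r^{-1/2},\infty)$. For $x\ge-r^{-1/2}$, the interpolation remainder is

$$f(x)-q(x)=\tfrac16f'''(\bar x)\,(x+r^{-1/2})(x-r^{1/2})^2\le0$$

for some intermediate $\bar x$. Since $\zeta$ and $\xi$ share their first two moments,

$$\mathbb Ef(\zeta)\le\mathbb Eq(\zeta)=\mathbb Eq(\xi)=\mathbb Ef(\xi)=M.$$

This proves (8.1).

**Step 3: two splits.** Call a node *clean* if it, its children and its grandchildren are alternating. At a clean node $v$ of depth $t$, choose $\sigma$ with $F_\sigma(v)=\Phi(v)$.

If $\sigma_1\sigma_2=(-1)^t$, apply (8.1) at $v$ and Jensen's inequality for $\Phi$ at the second split. Otherwise apply (8.1) at every child and Jensen's inequality for $F_\sigma$ at the first split. Either way, we obtain a weight $Z\ge0$ on the grandchildren $w'$ with

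$$\mathbb EZ=1,\qquad \mathbb EZ^k\le M,\qquad \mathbb E[Z\Phi(w')]\ge\Phi(v)+uh.$$

**Step 4: change of measure.** Let $T$ be the first $j\in\{0,\dots,J-1\}$ for which $v_{2j}$ is not clean, with $T=J$ if there is none. This is a stopping time. Let $W$ be the product of the weights from Step 3 at the nodes $v_{2j}$ with $j<T$. Then $\mathbb EW=1$ and $\mathbb EW^k\le M^J$.

Under $dQ=W\,dP$, summing the drifts gives

$$2\ge\mathbb E_Q\Phi(v_{2T})-\Phi(v_0)\ge uh\,\mathbb E_QT\ge uhJ\,Q(T=J).$$

By Hölder's inequality,

$$1-\frac2{uhJ}\le Q(T<J)\le M^{J/k}\,P(T<J)^{(k-1)/k}.$$

An individual in a node that is not clean escapes with conditional probability at least $\alpha^2$. The escape share is therefore at least $\alpha^2P(T<J)$, which proves the proposition. ■

### 8.2. Proposition 5.2

*Proof.* Put $s=2\sqrt{\delta/L}$ and $\beta=\lambda/s=n\lambda\tau/2$. The hypotheses give $\beta\to\infty$ and $s\to0$. All remainders below are uniform over nodes. Their constants depend only on $\alpha$, $\epsilon$, $\kappa$ and the bound on $\lambda$.

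**Step 1: the model.** We assign a triple $(e_v,m_v,\Delta_v)$ to each node, starting with $(\frac12,\frac12,\delta)$ at the root. Use the coordinates

$$z_1=\frac1L\log\frac{e_v}{1-e_v},\qquad z_2=2m_v-1.$$

For $\nu\in\{-1,1\}^2$, define

$$H_\nu=\sqrt{(1-\nu_1z_1)(1-\nu_2z_2)},\qquad H=\min_\nu H_\nu=\sqrt{(1-|z_1|)(1-|z_2|)}.$$

The two children of a node correspond to the two values of $\xi$. Call a node *active* if $H>\kappa$. The children of an inactive node copy its triple.

At an active node of depth $t$, let $\sigma$ minimize $H_\sigma$ among the two pairs with $\sigma_1\sigma_2=(-1)^t$. Put

$$\omega=\sqrt{\frac{1-|z_1|}{1-|z_2|}},\qquad A=s\omega LV_v,\qquad B=\frac{\delta(2V_v-A^2)}{A}=\frac{s}{2\omega}-\delta A.$$

The children receive

$$e_w=e_v+\sigma_1A\xi,\qquad m_w=m_v+\sigma_2B\xi,\qquad \Delta_w=(-1)^{t+1}\delta.$$

At an active node, $1-|z_i|>\kappa^2$ for $i=1,2$, and $\kappa\le\omega\le1/\kappa$. Therefore

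$$z(w)-z(v)=s\xi\,(\sigma_1\omega,\ \sigma_2/\omega)+O(s^2).\tag{8.2}$$

For large $n$, all nodes thus have $|z_i|\le1-\kappa^2/2$. It follows that $\epsilon<e_v<1-\epsilon$, and that $\mu_{1v}=m_v+(1-e_v)\Delta_v$ and $\mu_{0v}=m_v-e_v\Delta_v$ lie in $(0,1)$. Each triple defines a law for a binary pair $(D,Y)$.

At an active node, $\mathbb E(ab)=(-1)^t\delta(2V_v-A^2)$ and $\mathbb EV_w=V_v-A^2$, so (5.1) holds. The means of $D$, $Y$ and $DY$ at a node are hence the averages of those at its children. The laws at the leaves define a model with the stated triples at all nodes. We realize the nodes as intervals of $[0,1]$.

An individual can escape only after reaching an inactive node. It remains to bound the probability of doing so.

**Step 2: an exponential potential.** Let $N_\nu(t)$ count the integers $0\le i<t$ with $(-1)^i=\nu_1\nu_2$. Then $|N_\nu(t)-t/2|\le1/2$. Define

$$\psi_\nu(t)=\exp\{-\beta H_\nu(v_t)-\Lambda(\lambda)N_\nu(t)\},\qquad \Psi_t=\exp\{-\beta(1-\kappa)\}+\sum_\nu\psi_\nu(t).$$

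We show that, at every active node,

$$\mathbb E(\Psi_{t+1}\mid v_t)\le(1+o(\lambda^2))\,\Psi_t.\tag{8.3}$$

Let $\omega_\nu=\sqrt{(1-\nu_1z_1)/(1-\nu_2z_2)}$. Taylor's formula and (8.2) give

$$H_\nu(w)-H_\nu(v)=-sg_\nu\xi+O(s^2),\qquad g_\nu=\frac12\Big(\nu_1\sigma_1\frac{\omega}{\omega_\nu}+\nu_2\sigma_2\frac{\omega_\nu}{\omega}\Big)=O(1).$$

Since $\beta s^2=\lambda^2/\beta=o(\lambda^2)$, one split multiplies $\psi_\nu$ in expectation by

$$\exp\big\{\Lambda(\lambda g_\nu)-\Lambda(\lambda)\,\mathbf 1\{\nu=\pm\sigma\}+o(\lambda^2)\big\}.\tag{8.4}$$

We have $\Lambda(0)=0$ and $\Lambda'(x)=O(|x|)$, so this factor is always $1+O(\lambda^2)$. For each $\nu$, it is therefore enough to show that $\psi_\nu=o(\Psi_t)$ or that (8.4) equals $1+o(\lambda^2)$.

Put $\eta=\beta^{-1/2}$. If $H_\nu>H+\eta$, comparison with the minimizing index gives

$$\psi_\nu\le\exp\{-\beta\eta+\Lambda(\lambda)\}\,\Psi_t=o(\Psi_t).$$

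Suppose instead that $H_\nu\le H+\eta$. The two ratios $(1-\nu_iz_i)/(1-|z_i|)$ are at least one, and their product is at most $(1+\eta/\kappa)^2$. Each is therefore $1+O(\eta)$, and $\omega_\nu/\omega=1+O(\eta)$. There are three cases.

- If $\nu=\sigma$, then $g_\nu=1+O(\eta)$, and (8.4) equals $1+o(\lambda^2)$.
- If $\nu\ne\pm\sigma$, then $g_\nu=O(\eta)$, and (8.4) again equals $1+o(\lambda^2)$.
- If $\nu=-\sigma$, the choice of $\sigma$ gives $H_\sigma\le H+\eta$ too. The ratio bound then applies to both signs, so $(1+|z_i|)/(1-|z_i|)=1+O(\eta)$. Hence $H_\nu\ge1-O(\eta)$ and $\psi_\nu=o(\exp\{-\beta(1-\kappa)\})=o(\Psi_t)$.

This proves (8.3).

**Step 3: stopping.** Let $T$ be the first depth at which the path is inactive. We have $\Psi_0\le5\exp\{-\beta(1-\kappa)\}$, and (8.3) gives $\mathbb E\Psi_{T\wedge n}\le\Psi_0\exp\{o(n\lambda^2)\}$. On $\{T\le n\}$,

$$\Psi_T\ge\exp\{-\beta\kappa-(n+1)\Lambda(\lambda)/2\}.$$

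Markov's inequality and $\Lambda(\lambda)=O(\lambda^2)$ yield

$$P(T\le n)\le5\exp\{-\beta(1-2\kappa)+n\Lambda(\lambda)/2+o(n\lambda^2)\}.$$

Substituting $\beta=n\lambda\tau/2$ completes the proof. ■

### 8.3. Theorem 6.1

*Proof of (i).* Let $\delta=\rho L/(rn^2)$ with $\rho$ fixed. If $\rho>1$, then $\sqrt r\,hJ\to2\sqrt\rho>2$. Proposition 5.1 with $u=\sqrt r$ gives $\gamma_n(\delta)>0$ for large $n$.

If $\rho<1$, then $\tau=\sqrt{r/\rho}>\sqrt r$. Choose $\kappa$ with $(1-2\kappa)\tau>\sqrt r$. Since $\Lambda(\lambda)\le\lambda\sqrt r$, a large fixed $\lambda$ makes the bound in Proposition 5.2 smaller than $\alpha^n$ for large $n$. The constructed model then has escape share zero. As $\gamma_n$ is nondecreasing in $\delta$, part (i) follows.

*Proof of (ii).* By passing to subsequences, assume that $\tau\to\tau_0\in[0,\sqrt r)$. Note that $n\tau^2=L/(n\delta)\to\infty$, so $nK(\tau)\to\infty$.

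Apply Proposition 5.1 with $u=(1+\kappa)\tau$ for a small fixed $\kappa>0$. Then $uhJ\to2(1+\kappa)$, and

$$\log\frac1{\gamma_n(\delta)}\le O(1)+\frac n2\cdot\frac{\log\mathbb E(1+u\xi)^k}{k-1}.$$

If $\tau_0>0$, the last fraction tends to $K(\tau_0)$ on letting $n\to\infty$, then $k\downarrow1$, then $\kappa\downarrow0$. If $\tau_0=0$, it is asymptotic to $k(1+\kappa)^2\tau^2/2$, and we take the same limits. In both cases,

$$\log(1/\gamma_n(\delta))\le(1+o(1))\,nK(\tau)/2.$$

For the reverse inequality, use Proposition 5.2. If $\tau_0>0$, let $\lambda$ maximize $\lambda\tau_0-\Lambda(\lambda)$. The bracket in that proposition then tends to $K(\tau_0)-2\kappa\lambda\tau_0$. If $\tau_0=0$, take $\lambda=\tau$, and the bracket is $(\frac12-2\kappa+o(1))\tau^2$. Letting $\kappa\downarrow0$ proves (ii).

*Proof of (iii).* Let $P_t$ be the probability that $v_0,\dots,v_t$ are all alternating. Consider such a path. If $v_t$ has a child that is not alternating, the individual escapes at the next step with conditional probability at least $\alpha$. Otherwise Lemma 5.1 gives $|\mathbb E(ab\mid v_t)|\ge2\delta\epsilon(1-\epsilon)$.

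The increments $a_t$ and $b_t$ belong to martingales with values in $[0,1]$. Hence $\sum_t\mathbb Ea_t^2\le\frac14$ and $\sum_t\mathbb Eb_t^2\le\frac14$, so $\sum_t\mathbb E|a_tb_t|\le\frac14$. Summing the two alternatives over depths gives

$$jP_j\le\sum_{t<j}P_t\le\frac1\alpha+\frac1{8\delta\epsilon(1-\epsilon)}\qquad(j\le n).$$

For $\delta\le1$ and a suitable constant $C'$, at most half of the population therefore alternates through $j=\lceil C'/\delta\rceil$ levels. The same argument applies below any alternating node. Thus $P_n\le2^{-\lfloor n/j\rfloor}$, which is the upper bound.

For the lower bound, use median splits labeled by independent fair signs $\chi_i$. With $A=\sqrt{\delta/2}$, assign at depth $t$

$$e=\frac12+A\sum_{i=1}^t\chi_i,\qquad m=\frac12+A\sum_{i=1}^t(-1)^{i-1}\chi_i,\qquad V\Delta=(-1)^t\,\frac\delta4.$$

These values satisfy (5.1), and $(-1)^t\Delta\ge\delta$ because $V\le1/4$. Freeze the triple once the sum of the odd-indexed signs or of the even-indexed signs reaches $\pm R$, where $R=\lfloor(1-2\epsilon)/(8A)\rfloor$.

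Then $e$ and $m$ stay within $(1-2\epsilon)/4$ of $\frac12$. For small $\delta$, we have $R\ge2$, and all four probabilities of $(D,Y)$ are at least $\frac1{16}-\frac\delta4>0$. The model is therefore valid.

For a simple random walk $S_j$, the process $\cos\big(\frac{\pi S_j}{2R}\big)\big/\cos^j\big(\frac{\pi}{2R}\big)$ is a martingale. Stopping it at $\pm R$ shows that the walk avoids $\pm R$ for $j$ steps with probability at least $\cos^j\big(\frac{\pi}{2R}\big)$. Our two walks are independent, so

$$P_n\ge\cos^n\Big(\frac{\pi}{2R}\Big)\ge\exp(-Cn\delta).$$

■

### 8.4. Theorem 6.2

*Proof.* Choose $\rho'\in(\rho,1)$ and put $\delta=\rho'L/n^2$. For large $n$, we have $\delta<\epsilon/4$. The proof of Theorem 6.1(i) with $\alpha=1/2$ supplies a tree of dyadic intervals with $\Delta_v=(-1)^t\delta$ at depth $t$. Since $n$ is odd, all its leaves have $\Delta_v=-\delta$.

**The model.** Fix a small $\eta>0$, and let $S,S_1,\dots,S_p$ be independent and uniform on $[0,1]$. With probability $1-\eta$, set $X_j=(1-\eta)S+\eta S_j$ for all $j$. Otherwise set $X_j=S_j$ for all $j$. The density of $X$ lies between $\eta$ and $\eta+\eta^{-p}$. For all $j$ and $c$,

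$$P\big(\{X_j\le c\}\,\triangle\,\{S\le c\}\big)\le3\eta.\tag{8.5}$$

Let $e(x)$, $\mu_0(x)$ and $\mu_1(x)$ equal the values of the leaf that contains $x_1$. Within distance $\eta$ of a boundary between leaves, interpolate linearly instead. These functions define a law for the binary pair $(D,Y)$ that satisfies (i), with $\mu_1(x)-\mu_0(x)=-\delta$ everywhere.

The worst-case upper bound satisfies

$$U=e\mu_1+(1-e)(1-\mu_0)\ge\epsilon(1+\Delta)\ge\epsilon(1-\delta)>\epsilon/2,\tag{8.6}$$

both at every $x$ and at every node of the dyadic tree. Hence $q(x)=(\epsilon/2+\delta)/(U(x)+\delta)$ lies in $(0,1)$. Give the unobserved potential outcomes Bernoulli laws with means

$$\mathbb E(Y(1)\mid D=0,x)=\mu_1+q(1-\mu_1),\qquad \mathbb E(Y(0)\mid D=1,x)=(1-q)\mu_0.$$

Both potential outcomes then have a lower mean among the treated. Moreover, $\theta(x)=-\delta+q(x)(U(x)+\delta)=\epsilon/2$. This proves (ii).

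**The sample trees.** Empirical frequencies converge uniformly over axis-aligned boxes, jointly with the values of $(D,Y)$, by the multivariate Glivenko–Cantelli theorem. Match each sample node $\hat v$ to the dyadic interval $v$ with the same sequence of left and right turns. For a fresh observation, let $d_t$ be the largest value at depth $t$ of

$$P\big(\{X\in\hat v\}\,\triangle\,\{S\in v\}\big).$$

Then $d_0=0$. Suppose that $\hat v$ is cut at $c$ along any coordinate. By (8.5), its children differ from $\{S\in v,\ S\le c\}$ and $\{S\in v,\ S>c\}$ by probability at most $d_t+3\eta$ each.

Each child has half the probability of $\hat v$, up to $o_P(1)$. The length of $v\cap[0,c]$ is therefore within $2d_t+3\eta+o_P(1)$ of half the length of $v$. It follows that

$$d_{t+1}\le3d_t+6\eta+o_P(1).$$

Given $S$, the law of $(D,Y)$ differs from that of the leaf containing $S$ by $O(2^n\eta)$ in average total variation. Consequently, the estimated table of $(D,Y)$ in every node of every tree is within $C_n\eta+o_P(1)$ of the table of its dyadic interval, for a constant $C_n$ and all small $\eta$.

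Fix $\eta$ small enough. By continuity and (8.6), with probability tending to one all nodes of depth $t\le n$ satisfy

$$\rho L/n^2\le(-1)^t\widehat\Delta_v<\epsilon/2<\widehat U_v.$$

The interval $[\widehat\Delta_v,\widehat U_v]$ therefore always contains $\epsilon/2$. The sign rule reports this interval at odd depths. At even depths it reports the upper endpoint $\widehat\Delta_v<\epsilon/2$. Averaging over trees preserves these inequalities, which proves (iii). ■

### 8.5. Theorem 6.3

*Proof.* **Upper bound.** For a dyadic interval $I$ of length $2^{-t}$ with $t\le n-1$, cut the box $[0,1]\times I\times[0,1]^{p-2}$ at $x_1=1/2$. Let $A_I$ and $B_I$ be the differences in $e$ and in $m$ between its right and left halves.

For this split, $\mathbb E(ab)=A_IB_I/4$. By (5.1), $(-1)^tA_IB_I>0$. At the root, the same identity gives $V\Delta\le A_{[0,1]}B_{[0,1]}/4$.

Let $I'$ and $I''$ be the halves of $I$, where $t\le n-2$. Since $X$ is uniform,

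$$A_I=\tfrac12(A_{I'}+A_{I''}),\qquad B_I=\tfrac12(B_{I'}+B_{I''}).$$

If $A_{I'}$ and $A_{I''}$ had the same sign, so would $B_{I'}$ and $B_{I''}$. Then $A_IB_I$ would have the sign of $A_{I'}B_{I'}$, which is impossible. So $A_{I'}$ and $A_{I''}$ have opposite signs, and one of them has absolute value at least $2|A_I|$.

Iterating and using $|A_I|\le1$ gives $|A_{[0,1]}|\le2^{-(n-1)}$. The same bound holds for $B_{[0,1]}$. At the root, therefore, $\epsilon(1-\epsilon)\Delta\le V\Delta\le4^{-n}$.

**Lower bound.** Let $\chi_{j,k}\in\{-1,1\}$ encode the $k$-th binary digit of $x_j$. For $c=\pm(1+1/n)$, put $d_{j,0}=1$ and

$$d_{j,k}=c\,\chi_{j,k}\prod_{i=1}^{k-1}(1+c\,\chi_{j,i}),\qquad f_c=\sum_{k_1+\dots+k_p\le n}\ \prod_{j=1}^pd_{j,k_j},$$

where the sum is over nonnegative integers. Then

$$|f_c|\le(n+1)^p(2+1/n)^n\le M:=2^{n+1}(n+1)^p.$$

Consider a dyadic box with sides $2^{-t_j}$ and $t=\sum_jt_j\le n$. A term with $k_j>t_j$ for some $j$ has mean zero on this box. The remaining terms are constant on it, and their sum telescopes in each coordinate. The mean of $f_c$ on the box is thus

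$$\prod_{j=1}^p\prod_{k=1}^{t_j}(1+c\,\chi_{j,k}).$$

Now take $c=1+1/n$ and $\kappa=(1-2\epsilon)/(2M)$. For $d,y\in\{0,1\}$, define

$$P(D=d,Y=y\mid X)=\tfrac14\big[1+\kappa(2d-1)f_c-\kappa(2y-1)f_{-c}\big].$$

These probabilities are positive and satisfy Assumption 4.3. The product $(2D-1)(2Y-1)$ has conditional mean zero. On every dyadic box of depth $t\le n$, it follows that

$$4V_v\Delta_v=\operatorname{Cov}(2D-1,\,2Y-1\mid X\in v)=\kappa^2(1-c^2)^t.$$

Since $c>1$, the sign is $(-1)^t$. At the root, $\Delta\ge\kappa^2$, which is the stated lower bound. ■
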